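# A Le Cam theorem for spatial regret in linear-quadratic distributed control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial regret compares a distributed controller with an oracle that communicates over a richer graph. Existing methods minimize it for one linear oracle at a time. We determine the regret that can be guaranteed against every oracle, including nonlinear and time-varying ones. We assume a stable linear plant, a quadratic cost, and communication at least as fast as the plant. We also impose two rank conditions, which hold when all inputs are penalized and every node has sensors with their own noise. We prove that three quantities coincide: the worst case over oracles of the least regret of any distributed policy, the largest value of the additional links over all disturbance distributions, and the value of a convex program. The program produces one linear filter that converts any oracle into a distributed controller, with a regret bound arbitrarily close to the minimax value. For strongly connected graphs, this value is exactly that of a finite semidefinite program. The results are a counterpart, for communication graphs, of Le Cam's randomization theorem for statistical experiments.

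## I. Introduction

The local controllers of a large system learn about distant measurements only after a communication delay. Optimal design under information constraints is difficult in general [1]. It becomes convex when messages travel at least as fast as the effects of the inputs [2], [3], as they do when the controller shares the graph of the plant [4]. Finite-dimensional $\mathcal H_2$ and $\mathcal H_\infty$ solutions are then available for strongly connected graphs [5], [6].

A different approach starts from a well-informed controller and tries to reproduce its behavior with less information. Examples include imitation learning [7] and the conversion of centralized gains into distributed ones [8]. When the benchmark is the linear-quadratic regulator, spatial decay yields bounds on the resulting loss [9], [10].

Martinelli, Martin, Ferrari-Trecate, and Furieri [11], [12] made this comparison a design criterion. Their *spatial regret* is the worst-case excess cost over an *oracle* that uses additional links. They minimize it over linear controllers for a given linear oracle, and a data-driven version appears in [13].

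This leaves two questions open. First, the regret depends on the selected oracle, so it does not by itself tell us what the links are worth. Second, many controllers that one would like to imitate, such as predictive and learned ones, are nonlinear.

***Contributions:*** We answer both questions for quadratic costs, under Assumptions 1 and 2 below. We define the *deficiency* of a graph relative to a richer one as the supremum, over all oracles, of the least spatial regret of a distributed policy. Both may be nonlinear, and the policy may be tailored to the oracle.

Theorem 1 shows that tailoring gives no advantage in the worst case. Each node can recompute the oracle's past actions once the necessary data arrive, and pass them through a linear filter that does not depend on the oracle. This scheme approaches the deficiency arbitrarily closely, and the filter is found by convex optimization. The deficiency also equals the largest reduction in optimal expected cost that the links can bring, over all disturbance distributions of unit energy.

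Theorem 2 computes the deficiency of a strongly connected graph by one semidefinite program (SDP), with no error from frequency sampling or truncation. We also derive a sharp bound in terms of the number of time steps that the links save. Finally, we show that linear oracles already approach the worst case when nodes receive private exogenous signals.

Our optimality claims concern the worst case over oracles. A particular oracle may admit a smaller regret. We constrain the delays of communication, but not its bandwidth or the computation at each node.

The form of Theorem 1 comes from the comparison of statistical experiments by Blackwell [14] and Le Cam [15]. Lehrer, Rosenberg, and Shmaya [16] extended Blackwell's theorem to finite static games with common interests. Our setting is dynamic and has no fixed prior, and the simulation rule is linear and time invariant. Regret-optimal control [17], [18] instead uses a single noncausal benchmark. Counterfactual trajectories of benchmark policies also appear in centralized online control [19].

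The converse proof combines three known ideas. These are the use of Gaussian team theory [20] in minimax problems [21], secret sharing [22], and the encoding of messages in the fine digits of a signal [23]. The extension step in Theorem 2 is a relaxed Nehari problem in the sense of [24], which we solve directly.

***Paper organization:*** Section II defines the deficiency. Section III states the main results, and Section IV works out two examples. Section V concludes. The longer proofs are in the Appendix.

***Notation:*** Bold symbols denote real-rational transfer matrices, and $\mathcal{RH}_\infty$ contains the proper stable ones. We write $X_t$ for the coefficient of $\mathrm z^{-t}$ in the expansion of $\mathbf X$ on the unit circle, and $\mathbf X^*$ for its pointwise conjugate transpose. Inequalities between transfer matrices are required at every point of the circle. Superscripts $[i]$ and $[i,j]$ select the blocks associated with nodes. The Euclidean norm is $|\cdot|$, and $\|w\|^2=\sum_t|w_t|^2$. Signals in $\ell_2$ are zero at negative times. FIR stands for finite impulse response.

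## II. Problem Formulation

Let $\mathcal G$ be a directed graph on $N\ge2$ nodes. Let $l(j,i)$ be the length of a shortest path from $j$ to $i$, with $l(i,i)=0$ and $l(j,i)=\infty$ if there is no path. For any array of delays $k$, let
$$\mathcal S(k):=\{\mathbf X\in\mathcal{RH}_\infty:\ X_t^{[i,j]}=0\ \text{ whenever } t<k(j,i)\},$$
with dimensions determined by context. The plant starts at rest and is described by
$$z=\mathbf P_{11}w+\mathbf P_{12}u,\qquad y=\mathbf P_{21}w+\mathbf P_{22}u. \tag{1}$$
Here $w$ is the disturbance and $z$ is the performance output. The input $u_t\in\mathbb R^m$ and the measurement $y_t\in\mathbb R^p$ are partitioned among the nodes.

**Assumption 1.** The four blocks in (1) belong to $\mathcal{RH}_\infty$. Moreover, $\mathbf P_{22}$ is strictly proper and belongs to $\mathcal S(l)$.

This covers the stable network-structured plants of [11] with $D_{22}=0$.

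**Assumption 2.** The matrix $\mathbf P_{12}$ has full column rank on the unit circle. Every node has at least one measurement, and $\mathbf P_{21}\boldsymbol\Gamma=I$ for some $\boldsymbol\Gamma\in\mathcal{RH}_\infty$.

The first condition holds if $u$ is part of $z$. The right inverse exists if $w$ contains a separate additive noise for each measurement.

The oracle has delays $\hat l\le l$. These are either the path lengths of a supergraph $\hat{\mathcal G}\supseteq\mathcal G$, or $\hat l\equiv0$ for a centralized oracle. The measurements available at node $i$ and time $t$ are indexed, in the two architectures, by
$$\mathcal C(i,t):=\{(j,s):s\le t-l(j,i)\},\qquad \hat{\mathcal C}(i,t):=\{(j,s):s\le t-\hat l(j,i)\}.$$

**Definition 1.** A *distributed policy* $\pi$ selects each $u^{[i]}_t$ as a Borel function of $y$ on $\mathcal C(i,t)$, and produces $u\in\ell_2$ whenever $w\in\ell_2$. An *oracle* $\hat\pi$ is defined in the same way using $\hat{\mathcal C}$.

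Let $J(w,\pi):=\|z\|^2$ be the closed-loop cost. The spatial regret is
$$\operatorname{SpReg}(\pi,\hat\pi):=\sup_{0\ne w\in\ell_2}\frac{J(w,\pi)-J(w,\hat\pi)}{\|w\|^2}.$$
For linear policies, this is the metric $\operatorname{SpReg}_2$ of [11].

**Definition 2.** The *deficiency* and the *value of the additional links* are
$$\delta:=\sup_{\hat\pi}\ \inf_{\pi}\ \operatorname{SpReg}(\pi,\hat\pi),\qquad 
\nu:=\sup_{\mu}\ \frac{\inf_\pi\mathbb E_\mu J(w,\pi)-\inf_{\hat\pi}\mathbb E_\mu J(w,\hat\pi)}{\mathbb E_\mu\|w\|^2},$$
where $\mu$ ranges over the probability distributions on $\ell_2$ with $0<\mathbb E_\mu\|w\|^2<\infty$.

**Remark 1.** The order of the supremum and infimum in $\delta$ matters. Every fixed input sequence in $\ell_2$ is an oracle. Exchanging the order would therefore give the regret against the best input in hindsight, which does not depend on $\hat l$.

We use the following standard consequence of partial nestedness [2]. Call $v:=\mathbf P_{21}w$ the *open-loop measurement*.

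**Lemma 1.** Replacing $y$ by $v$ in Definition 1 does not change the set of closed-loop maps $w\mapsto u$, either for distributed policies or for oracles.

*Proof.* We have $y=v+\mathbf P_{22}u$. For $(j,s)\in\mathcal C(i,t)$, the sample $(\mathbf P_{22}u)^{[j]}_s$ involves only inputs $u^{[k]}_\tau$ with $\tau<s$ and $\tau\le s-l(k,j)$. The triangle inequality gives $\mathcal C(k,\tau)\subseteq\mathcal C(i,t)$ for these inputs. By induction on $t$, under a policy of either form, the restrictions of $y$ and $v$ to $\mathcal C(i,t)$ determine each other. The same argument applies to oracles because $\hat l\le l$. ∎

Let $\hat u$ be the input that the oracle would apply, in its own closed loop, under the disturbance $w$. By Lemma 1, node $i$ can compute $\hat u^{[a]}_s$ at time $t$ whenever $\hat{\mathcal C}(a,s)\subseteq\mathcal C(i,t)$. This inclusion holds exactly when $t-s$ is at least the *replay delay*
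$$r(a,i):=\max_{j\in\mathcal U_a}\big[l(j,i)-\hat l(j,a)\big],\qquad \mathcal U_a:=\{j:\hat l(j,a)<\infty\}. \tag{2}$$
Taking $j=a$ shows that $r(a,i)\ge l(a,i)$. Set $\mathcal Q:=\mathcal S(l)$ and $\mathcal R:=\mathcal S(r)$. Every pair $(\mathbf Q,\mathbf R)\in\mathcal Q\times\mathcal R$ converts any oracle into the distributed *imitation policy*
$$u=\mathbf Qv+\mathbf R\hat u. \tag{3}$$
If the oracle is linear with Youla parameter $\hat{\mathbf Q}\in\mathcal S(\hat l)$, then (3) has Youla parameter $\mathbf Q+\mathbf R\hat{\mathbf Q}\in\mathcal Q$.

**Example 1.** Let $\mathcal G$ be the path $1\leftrightarrow2\leftrightarrow3$, and let $\hat{\mathcal G}$ add the link $1\to3$. Then $r(3,3)=1$, and $r=l$ on all other pairs. Node 3 learns one step late what the oracle would have done in its place.

## III. Main results

Treat $w$ and $\hat u$ as free inputs. The performance outputs of the oracle and of (3) are obtained by applying to $(w,\hat u)$ the matrices
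$$\hat{\mathbf F}:=\begin{bmatrix}\mathbf P_{11}&\mathbf P_{12}\end{bmatrix},\qquad 
\mathbf F(\mathbf Q,\mathbf R):=\begin{bmatrix}\mathbf P_{11}+\mathbf P_{12}\mathbf Q\mathbf P_{21}&\mathbf P_{12}\mathbf R\end{bmatrix}.$$
Define
$$\boldsymbol\Psi_\lambda(\mathbf Q,\mathbf R):=\mathbf F^*\mathbf F-\hat{\mathbf F}^*\hat{\mathbf F}-\operatorname{diag}(\lambda I,0).$$
By a Schur complement, $\boldsymbol\Psi_\lambda\preceq0$ is the constraint of the convex program
$$\lambda^\star:=\inf_{\lambda\ge0,\ \mathbf Q\in\mathcal Q,\ \mathbf R\in\mathcal R}\lambda\quad\text{s.t.}\quad
\begin{bmatrix}I&\mathbf F\\ \mathbf F^*&\hat{\mathbf F}^*\hat{\mathbf F}+\operatorname{diag}(\lambda I,0)\end{bmatrix}\succeq0. \tag{4}$$
This program involves only the plant and the two delay patterns.

**Theorem 1.** Under Assumptions 1 and 2,
$$\delta=\nu=\lambda^\star.$$
Moreover, the following hold.

(i) For every $\lambda>\delta$ there is a single FIR pair $(\mathbf Q,\mathbf R)\in\mathcal Q\times\mathcal R$ such that, for every oracle $\hat\pi$, the policy (3) satisfies
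$$J(w,\pi)\le J(w,\hat\pi)+\lambda\|w\|^2\qquad\text{for all }w\in\ell_2. \tag{5}$$

(ii) For every $0\le\lambda<\delta$ there is an oracle against which every distributed policy has spatial regret greater than $\lambda$. It can be taken of the time-invariant form
$$\hat u^{[a]}_t=\varphi_a\Big(\big(v^{[j]}_{t-\hat l(j,a)}\big)_{j\in\mathcal U_a}\Big), \tag{6}$$
where each $\varphi_a$ is smooth, has compact support, and satisfies $\varphi_a(0)=0$.

The proof uses two intermediate results. Let $c(\lambda)$ be the infimum over $\mathcal Q\times\mathcal R$ of the largest eigenvalue attained by $\boldsymbol\Psi_\lambda$ on the unit circle.

**Lemma 2.** If $\lambda\ge0$ and $c(\lambda)\le0$, then for every $\lambda'>\lambda$ some FIR pair satisfies $\boldsymbol\Psi_{\lambda'}\prec0$. In particular, $c(\lambda)>0$ for $0\le\lambda<\lambda^\star$.

*Proof.* We have $|\mathbf P_{11}w+\mathbf P_{12}\hat u|^2\ge\frac12|\mathbf P_{12}\hat u|^2-|\mathbf P_{11}w|^2$ at each frequency. By Assumption 2, there are therefore $\lambda_0>\lambda'$ and $c_0>0$ with $\boldsymbol\Psi_{\lambda_0}(0,0)\preceq-c_0I$. Write $\lambda'=(1-\tau)\lambda+\tau\lambda_0$, and choose a pair with $\boldsymbol\Psi_\lambda(\mathbf Q,\mathbf R)\preceq\tau c_0I$. Joint matrix convexity gives
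$$\boldsymbol\Psi_{\lambda'}\big((1-\tau)\mathbf Q,(1-\tau)\mathbf R\big)\preceq-\tau^2c_0I.$$
FIR truncations converge uniformly and respect the delay constraints, so a sufficiently long truncation keeps the inequality strict. ∎

**Proposition 1.** If $\lambda\ge0$ and $c(\lambda)>0$, there are an oracle $\hat\pi$ of the form (6) and a random disturbance $w$, taking finitely many values in $\ell_2\setminus\{0\}$, such that
$$\inf_\pi\mathbb E J(w,\pi)>\mathbb E J(w,\hat\pi)+\lambda\,\mathbb E\|w\|^2.$$

Appendix A contains the proof. Duality supplies a least favorable pair of Gaussian processes for the disturbance and the oracle's input, but no oracle need be able to generate that input. We split each of its samples into random shares and hide them in the latest measurements available to the oracle. A distributed policy learns nothing from the shares until it has all of them, which takes exactly the delay (2).

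*Proof of Theorem 1.* For $\lambda>\lambda^\star$, Lemma 2 gives an FIR pair with $\boldsymbol\Psi_\lambda\prec0$. Parseval's identity then gives (5) for all $w,\hat u\in\ell_2$, regardless of how $\hat u$ is generated. Hence $\delta\le\lambda^\star$. Taking expectations in (5) gives $\nu\le\lambda^\star$.

Every distributed policy is an oracle, so $\nu\ge0$. Choosing oracles that nearly minimize $J(w,\cdot)$ for one fixed $w\ne0$ shows that $\delta\ge0$.

If $0\le\lambda<\lambda^\star$, Lemma 2 and Proposition 1 give $\nu>\lambda$. They also show that every $\pi$ violates (5) at some value of the random disturbance. This proves $\delta\ge\lambda$ and statement (ii). ∎

**Remark 2.** The proofs of Lemma 2 and Proposition 1 are unchanged if the oracle's cost is multiplied by a fixed $\alpha\ge1$. Thus $\inf_\pi\mathbb E_\mu J\le\alpha\inf_{\hat\pi}\mathbb E_\mu J$ holds for every $\mu$ if and only if (4), with $\alpha\hat{\mathbf F}^*\hat{\mathbf F}$ in place of $\hat{\mathbf F}^*\hat{\mathbf F}$, has value zero.

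### A. Exact finite-dimensional reformulation of (4)

By Assumption 2, there are spectral factorizations
$$\mathbf P_{12}^*\mathbf P_{12}=\boldsymbol\Delta^*\boldsymbol\Delta,\qquad \mathbf P_{21}\mathbf P_{21}^*=\boldsymbol\Theta\boldsymbol\Theta^*,$$
with $\boldsymbol\Delta^{\pm1},\boldsymbol\Theta^{\pm1}\in\mathcal{RH}_\infty$. Define
$$\mathbf W:=\boldsymbol\Delta^{-*}\mathbf P_{12}^*\mathbf P_{11},\qquad 
\mathbf M(\mathbf Q):=\mathbf W+\boldsymbol\Delta\mathbf Q\mathbf P_{21},\qquad 
\mathbf Z(\mathbf Y):=\boldsymbol\Delta\mathbf Y\boldsymbol\Delta^{-1}.$$

**Lemma 3.** Let $\lambda>0$. Some pair in $\mathcal Q\times\mathcal R$ satisfies $\boldsymbol\Psi_\lambda\prec0$ if and only if some $(\tilde{\mathbf Q},\mathbf Y)\in\mathcal Q\times\mathcal R$ satisfies
$$\mathbf M(\tilde{\mathbf Q})\mathbf M(\tilde{\mathbf Q})^*\prec\lambda I+\mathbf Z(\mathbf Y)+\mathbf Z(\mathbf Y)^*. \tag{7}$$
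A solution of (7) yields the filters
$$\mathbf R=\mathbf Y(\lambda I+\mathbf Y)^{-1},\qquad \mathbf Q=(I-\mathbf R)\tilde{\mathbf Q}. \tag{8}$$

*Proof.* At each frequency, $|\mathbf P_{11}w+\mathbf P_{12}u|^2$ equals $|\boldsymbol\Delta u+\mathbf Ww|^2$ plus a term independent of $u$. Put
$$\mathbf S:=\boldsymbol\Delta\mathbf R\boldsymbol\Delta^{-1},\qquad \mathbf L:=(I-\mathbf S)\mathbf W+\boldsymbol\Delta\mathbf Q\mathbf P_{21}.$$
With the change of variable $e=\boldsymbol\Delta\hat u+\mathbf Ww$, policy (3) gives $\boldsymbol\Delta u+\mathbf Ww=\mathbf Se+\mathbf Lw$. Hence $\boldsymbol\Psi_\lambda\prec0$ is equivalent to
$$\mathbf S\mathbf S^*+\lambda^{-1}\mathbf L\mathbf L^*\prec I. \tag{9}$$
The inequalities $r(a,i)\ge l(a,i)$ and $r(b,i)\le r(b,a)+l(a,i)$ imply $\mathcal R\mathcal Q\subseteq\mathcal Q$ and $\mathcal R\mathcal R\subseteq\mathcal R$.

Suppose (9) holds. Then $\|\mathbf S\|_\infty<1$, so $\sum_k\mathbf R^k$ converges in $\mathcal H_\infty$. Consequently,
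$$\tilde{\mathbf Q}:=(I-\mathbf R)^{-1}\mathbf Q\in\mathcal Q,\qquad \mathbf Y:=\lambda\mathbf R(I-\mathbf R)^{-1}\in\mathcal R.$$
The matrix $\mathbf K:=(I-\mathbf S)^{-1}=I+\mathbf Z(\mathbf Y)/\lambda$ satisfies
$$\mathbf K\mathbf L=\mathbf M(\tilde{\mathbf Q}),\qquad \mathbf K(I-\mathbf S\mathbf S^*)\mathbf K^*=\mathbf K+\mathbf K^*-I.$$
Congruence by $\mathbf K$ therefore turns (9) into (7).

Conversely, suppose (7) holds and set $\mathbf K:=I+\mathbf Z(\mathbf Y)/\lambda$. Then $\mathbf K+\mathbf K^*\succ I$, so $\|I-\epsilon\mathbf K\|_\infty<1$ for small $\epsilon>0$. By the Neumann series, $(\lambda I+\mathbf Y)^{-1}$ is an $\mathcal H_\infty$ limit of polynomials in $\mathbf Y$. Thus (8) defines a pair in $\mathcal Q\times\mathcal R$, and reversing the congruence gives (9). ∎

By Theorem 1 and Lemma 2, $\delta$ is the infimum of the $\lambda>0$ for which (7) is solvable.

Suppose now that $\mathcal G$ is strongly connected, with diameter $d$. Then $l\le d$ and $r\le d$, so only the first $d$ coefficients of $\tilde{\mathbf Q}$ and $\mathbf Y$ are constrained. Set $\mathbf V:=\boldsymbol\Theta^{-1}\mathbf P_{21}$ and
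$$\mathbf E(\tilde{\mathbf Q}):=\mathbf W\mathbf V^*+\boldsymbol\Delta\tilde{\mathbf Q}\boldsymbol\Theta,\qquad \boldsymbol\Sigma:=\mathbf W(I-\mathbf V^*\mathbf V)\mathbf W^*.$$
Since $\mathbf V\mathbf V^*=I$, we have $\mathbf M\mathbf M^*=\mathbf E\mathbf E^*+\boldsymbol\Sigma$.

Let $\mathcal T(\mathbf X)$ be the $d\times d$ block Toeplitz matrix whose $(k,k')$ block is $X_{k'-k}$. Let $\mathcal E_t$ be the block column with entries $E_t,E_{t-1},\dots,E_{t-d+1}$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal G$ be strongly connected with diameter $d$. Then $\delta$ is the infimum of $\lambda\ge0$ over FIR matrices $\tilde{\mathbf Q}\in\mathcal Q$ and $\mathbf Y\in\mathcal R$ of degree less than $d$, subject to
$$\begin{bmatrix}
\mathcal T\big(\lambda I+\mathbf Z(\mathbf Y)+\mathbf Z(\mathbf Y)^*-\boldsymbol\Sigma\big)-\sum_{t<0}\mathcal E_t\mathcal E_t^\top&\mathcal E\\ 
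\mathcal E^\top&I
\end{bmatrix}\succeq0, \tag{10}$$
where $\mathcal E:=[\mathcal E_0\ \cdots\ \mathcal E_{d-1}]$.

The sum over $t<0$ does not depend on the decision variables. Hence (10) is a single linear matrix inequality of size $d(m+p)$. The proof, in Appendix B, also constructs filters with guarantee $\lambda+\epsilon$ from any feasible point, for any $\epsilon>0$.

### B. Dependence on the delay saved

Let $h:=\max_i r(i,i)$. This is the largest number of steps by which the additional links advance the delivery of a measurement.

**Corollary 1.** Under Assumptions 1 and 2, $\delta\le\inf_{\mathbf Q\in\mathcal Q}\|\mathbf M(\mathbf Q)\|_\infty^2$. If $1\le h<\infty$, then also
$$\delta\le h\,\inf_{\mathbf Q\in\mathcal Q}\frac1{2\pi}\int_{-\pi}^{\pi}\sigma_{\max}^2\big(\mathbf M(\mathbf Q)\big)\,d\omega. \tag{11}$$

*Proof.* The first bound follows from (7) with $\mathbf Y=0$. For the second, take an even trigonometric polynomial $f$ with $\sigma_{\max}^2(\mathbf M)<f\le\sigma_{\max}^2(\mathbf M)+\epsilon$. The function $\sum_{k=0}^{h-1}f(\omega+2\pi k/h)$ dominates $f$, and its Fourier coefficients vanish outside the multiples of $h$. It therefore equals $\lambda+\mathbf y+\mathbf y^*$, where $\lambda$ is $h$ times the mean of $f$ and $\mathbf y$ is a scalar FIR filter with delay at least $h$. Then $\mathbf Y=\mathbf yI\in\mathcal R$ solves (7). ∎

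The first bound is the regret against a noncausal benchmark, as in [17], [18]. Bound (11) replaces its peak over frequency by $h$ times an average. Section IV shows that the factor $h$ cannot be reduced.

### C. Linear oracles

The oracle (6) reads information carried by small variations of the measurements. If separate channels carry this information, as with local forecasts, linear oracles suffice.

Augment the disturbance with signals $f^{[j,a]}$, each of the dimension of $u^{[a]}$. Node $j$ measures $f^{[j,a]}$ directly, and these signals do not otherwise affect the plant.

**Proposition 2.** Let Assumptions 1 and 2 hold, and let $\delta$ be the deficiency for the original plant. For the augmented plant and any oracle $\hat{\mathbf Q}\in\mathcal S(\hat l)$, the infimum of the spatial regret over Youla parameters in $\mathcal Q$ is at most $\delta$. For every $0\le\lambda<\delta$, this infimum is at least $\lambda$ for the oracle
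$$\hat u^{[a]}_t=\kappa\sum_{j\in\mathcal U_a}f^{[j,a]}_{t-\hat l(j,a)} \tag{12}$$
when $\kappa$ is sufficiently large.

Appendix C contains the proof. Thus a positive deficiency is exactly the worst-case value of the linear synthesis problem of [11], once private exogenous signals are allowed.

## IV. Examples

### A. One-step delayed sharing

Let $\mathcal G$ be complete and let the oracle be centralized. Then $d=1$ and $r\equiv1$, so $Y_0=0$. Theorem 2 gives
$$\delta=\inf_{Q_0\text{ block diagonal}}\lambda_{\max}\Big(\Sigma_0+\sum_{t<0}E_tE_t^\top+E_0E_0^\top\Big),\qquad E_0=(\mathbf W\mathbf V^*)_0+\Delta_0Q_0\Theta_0.$$
The worst-case cost of distributing an arbitrary centralized controller is thus given by a static matrix problem.

### B. Identical subsystems on arbitrary graphs

Let $0<\eta<1$ and $\varrho>0$, and consider
$$x^{[i]}_{t+1}=\eta x^{[i]}_t+u^{[i]}_t+w^{[i]}_t,\qquad y^{[i]}_t=w^{[i]}_t,\qquad z^{[i]}_t=\big(x^{[i]}_t,\sqrt\varrho\,u^{[i]}_t\big).$$
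The subsystems are uncoupled, but links are useful because one node's disturbance may predict another's.

Let $\beta\in(0,\eta)$ solve $\beta+\beta^{-1}=\eta+\eta^{-1}+(\varrho\eta)^{-1}$, and put $\sigma=\varrho\eta/\beta$. Then
$$\boldsymbol\Delta=\sqrt\sigma\,\frac{1-\beta\mathrm z^{-1}}{1-\eta\mathrm z^{-1}}\,I,\qquad 
\mathbf W=\frac{I}{\sqrt\sigma\,(1-\eta\mathrm z^{-1})(1-\beta\mathrm z)}.$$
Thus $W_{-k}=b\beta^kI$ for $k\ge0$, where $b=1/(\sqrt\sigma(1-\eta\beta))$. Put $\delta_\infty:=b^2\beta^2/(1-\beta^2)^2$, which by Nehari's theorem equals $\inf_{\mathbf Q}\|\mathbf M\|_\infty^2$. We show that, for $1\le h<\infty$,
$$\delta=(1-\beta^{2h})\,\delta_\infty. \tag{13}$$

For the upper bound, take $\mathbf R=\beta^h\mathrm z^{-h}I$. The coefficient of $\mathrm z^k$ in $(I-\mathbf R)\mathbf W$ is $(1-\beta^{2h})b\beta^kI$ for $k\ge1$. We can therefore choose a stable diagonal $\mathbf Q$ for which
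$$\mathbf L=(1-\beta^{2h})\sqrt{\delta_\infty}\ \frac{\mathrm z-\beta}{1-\beta\mathrm z}\,I.$$
The last fraction has modulus one on the circle, so (9) holds for every $\lambda>(1-\beta^{2h})\delta_\infty$.

For the lower bound, choose $i$ with $r(i,i)=h$. Let $\boldsymbol\phi=\sum_{k=0}^{h-1}\beta^k\mathrm z^{-k}$ and $s=\sum_{k=0}^{h-1}\beta^{2k}$. Multiply the $(i,i)$ entry of (7) by $|\boldsymbol\phi|^2$ and average over frequency. The terms in $\mathbf Y^{[i,i]}$ vanish, because this filter has delay at least $h$. Keeping only the coefficients of $\boldsymbol\phi\mathbf M^{[i,i]}$ at negative times gives
$$\lambda s\ge s^2b^2\beta^2/(1-\beta^2),$$
which proves (13).

A minimax policy therefore replays the oracle's action $h$ steps late, attenuates it by $\beta^h$, and adds a fixed linear correction. The infimum in (11) equals $(1-\beta^2)\delta_\infty$. The ratio of the two sides of (11) thus tends to one as $\beta\to1$, which occurs as $\eta\to1$ and $\varrho\to\infty$.

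## V. Conclusion

For stable linear-quadratic problems satisfying Assumptions 1 and 2, the worst-case difficulty of imitating a better-informed controller equals the largest value of its additional information. A single linear filter, applied to the measurements and the oracle's delayed actions, achieves this bound to any accuracy. On strongly connected graphs, the bound is the value of a finite SDP.

We have not treated the peak-amplitude regret of [11], limits on bandwidth, or oracles with a prescribed Lipschitz constant. The last restriction would limit the encoding used in our converse and may lead to a smaller deficiency.

## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[2] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, 1972.

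[3] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, 2006.

[4] A. S. M. Vamsi and N. Elia, "Optimal distributed controllers realizable over arbitrary networks," *IEEE Trans. Autom. Control*, 2016.

[5] A. Lamperski and J. C. Doyle, "The $\mathcal H_2$ control problem for quadratically invariant systems with delays," arXiv:1312.7724.

[6] N. Matni, "Distributed control subject to delays satisfying an $\mathcal H_\infty$ norm bound," arXiv:1402.1559.

[7] E. Tolstaya et al., "Learning decentralized controllers for robot swarms with graph neural networks," *Proc. Conf. Robot Learning*, 2020.

[8] S. Fattahi, G. Fazelnia, J. Lavaei, and M. Arcak, "Transformation of optimal centralized controllers into near-globally optimal static distributed controllers," *IEEE Trans. Autom. Control*, 2019.

[9] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

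[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699.

[11] D. Martinelli, A. Martin, G. Ferrari-Trecate, and L. Furieri, "A graph-informed regret metric for optimal distributed control," arXiv:2511.14280.

[12] D. Martinelli, A. Martin, G. Ferrari-Trecate, and L. Furieri, "Closing the gap to quadratic invariance: a regret minimization approach to optimal distributed control," *Proc. European Control Conf.*, 2024.

[13] V. Gupta, D. Martinelli, G. Ferrari-Trecate, L. Furieri, and A. Karimi, "Data-driven optimal distributed controller synthesis via spatial regret," arXiv:2605.02506.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[15] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, 1964.

[16] E. Lehrer, D. Rosenberg, and E. Shmaya, "Signaling and mediation in games with common interests," *Games Econ. Behav.*, 2010.

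[17] O. Sabag, G. Goel, S. Lale, and B. Hassibi, "Regret-optimal controller for the full-information problem," *Proc. American Control Conf.*, 2021.

[18] G. Goel and B. Hassibi, "Regret-optimal estimation and control," *IEEE Trans. Autom. Control*, 2023.

[19] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029.

[20] R. Radner, "Team decision problems," *Ann. Math. Statist.*, 1962.

[21] A. Gattami, B. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Autom. Control*, 2012.

[22] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[23] N. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, 1974.

[24] C. Foias, A. E. Frazho, and M. A. Kaashoek, "Relaxation of metric constrained interpolation and a new lifting theorem," *Integral Equations Operator Theory*, 2002.

[25] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

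[26] P. Whittle, "On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix," *Biometrika*, 1963.

## Appendix

### A. Proof of Proposition 1

**Step 1: A least favorable Gaussian process.** The positive semidefinite matrix measures $\Phi$ on the circle with total trace one form a convex, weak-* compact set. The largest eigenvalue attained by $\boldsymbol\Psi_\lambda$ equals $\max_\Phi\int\operatorname{tr}(\boldsymbol\Psi_\lambda\,d\Phi)$. This integral is continuous and linear in $\Phi$, and continuous and convex in $(\mathbf Q,\mathbf R)$. Sion's minimax theorem [25] therefore allows us to exchange the infimum and the maximum. It gives one $\Phi$ with
$$\int\operatorname{tr}\big(\boldsymbol\Psi_\lambda(\mathbf Q,\mathbf R)\,d\Phi\big)\ge c(\lambda)\qquad\text{for all }(\mathbf Q,\mathbf R)\in\mathcal Q\times\mathcal R.$$

All filters are real, so we may average $\Phi$ with its conjugate reflection. It is then the spectral measure of a real, centered, stationary Gaussian process $(\bar w_t,\bar u_t)_{t\in\mathbb Z}$. Put $\bar v=\mathbf P_{21}\bar w$ and $\bar z=\mathbf P_{11}\bar w+\mathbf P_{12}\bar u$. For every pair $(\mathbf Q,\mathbf R)$,
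$$\mathbb E\big|\big(\mathbf P_{11}\bar w+\mathbf P_{12}(\mathbf Q\bar v+\mathbf R\bar u)\big)_0\big|^2\ge\mathbb E|\bar z_0|^2+\lambda\,\mathbb E|\bar w_0|^2+c(\lambda). \tag{14}$$

**Step 2: An optimality certificate.** The random vectors on the left of (14) form an affine subspace of $L^2$. Let $\zeta_0$ be the element of least norm in its closure, and let $\zeta_t$ be its time shifts. The process $\zeta$ is jointly Gaussian and stationary with $(\bar w,\bar u)$.

By the projection theorem, $\zeta_0$ is orthogonal to every $(\mathbf P_{12}(\mathbf Q\bar v+\mathbf R\bar u))_0$. Consequently,
$$\gamma:=\mathbb E|\zeta_0|^2=\mathbb E\,\zeta_0^\top(\mathbf P_{11}\bar w)_0\ge\mathbb E|\bar z_0|^2+\lambda\,\mathbb E|\bar w_0|^2+c(\lambda). \tag{15}$$
Let $g:=\mathbf P_{12}^*\zeta$. Stationarity turns the orthogonality into $\mathbb E\,g_t^\top(\mathbf Q\bar v+\mathbf R\bar u)_t=0$.

Let $\mathcal F(i,t)$ be the $\sigma$-algebra generated by $\bar v$ on $\mathcal C(i,t)$ and by the samples $\bar u^{[a]}_s$ with $t-s\ge r(a,i)$. Choosing filters with a single nonzero coefficient shows that $g^{[i]}_t$ is uncorrelated with all these variables. Since they are jointly Gaussian,
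$$\mathbb E\big[g^{[i]}_t\mid\mathcal F(i,t)\big]=0. \tag{16}$$

**Step 3: Encoding the oracle's actions.** Fix a horizon $T$, and let $\theta$ denote multiplication by the indicator of $\{0,\dots,T-1\}$. Choose a finite set $\mathbb G\subset\mathbb R$, and write $[\cdot]$ for entrywise rounding to $\mathbb G$. Take $\mathbb G$ fine and wide enough that the total mean-square rounding error of $\bar w,\bar u,\bar v$ over the horizon is at most one.

For each node $a$, identify the finite set of possible values of $[\bar u^{[a]}_s]$ with a cyclic group. For every $(a,s)$, draw *shares* $(\xi^j_{a,s})_{j\in\mathcal U_a}$ uniformly among the tuples whose group sum is $[\bar u^{[a]}_s]$. Given $(\bar w,\bar u)$, these draws are independent across $(a,s)$. Any proper subfamily of one tuple is uniformly distributed, whatever its sum.

For $0\le\tau<T$, assign to $(j,\tau)$ the message
$$\Big([\bar v^{[j]}_\tau],\ \big(\xi^j_{a,\tau+\hat l(j,a)}\big)_{a:\,j\in\mathcal U_a}\Big).$$
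Node $j$ has finitely many possible messages and at least one measurement. We can therefore map its messages injectively to nonzero vectors in its measurement space, each within distance $1/T$ of the first component of the message. Use the same map at all times, and call its values *codewords*.

Let $v^{[j]}_\tau$ be the codeword of the message at $(j,\tau)$ for $0\le\tau<T$, and zero otherwise. Define
$$w:=\theta[\bar w]+\boldsymbol\Gamma\big(v-\mathbf P_{21}\theta[\bar w]\big).$$
This disturbance takes finitely many values in $\ell_2$. It satisfies $\mathbf P_{21}w=v$, and in particular $w\ne0$.

We first define $\varphi_a$ on the finite set of tuples whose entries are codewords or zero. If all entries are codewords, it decodes the shares indexed by $a$ and returns their group sum. Otherwise, it returns zero. Extend $\varphi_a$ to a smooth function with compact support. The extension is Lipschitz and vanishes at zero, so (6) defines an oracle by Lemma 1. Under the disturbance $w$, this oracle produces
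$$\hat u^{[a]}_s=\begin{cases}[\bar u^{[a]}_s],&\max_{j\in\mathcal U_a}\hat l(j,a)\le s<T,\\ 0,&\text{otherwise.}\end{cases}$$

**Step 4: The oracle's cost.** For a random signal $x$, write $\|x\|_{\mathbb E}:=(\mathbb E\sum_{t\in\mathbb Z}|x_t|^2)^{1/2}$. All constants below are independent of $T$ and of the distributed policy.

If $x$ is stationary with finite variance and the coefficients of $\mathbf X$ decay exponentially in both directions, then
$$\|\mathbf X\theta x-\theta\mathbf Xx\|_{\mathbb E}\le\sum_{k\in\mathbb Z}\|X_k\|\sqrt{2|k|\,\mathbb E|x_0|^2}=O(1). \tag{17}$$
Indeed, commuting $\theta$ with a shift by $k$ affects at most $2|k|$ samples.

By construction, $\|v-\theta\bar v\|_{\mathbb E}$ and $\|\hat u-\theta\bar u\|_{\mathbb E}$ are $O(1)$. Estimate (17) and the stability of $\boldsymbol\Gamma$ give $\|w-\theta\bar w\|_{\mathbb E}=O(1)$. A second application gives $\|\mathbf P_{11}w+\mathbf P_{12}\hat u-\theta\bar z\|_{\mathbb E}=O(1)$. Hence
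$$\mathbb EJ(w,\hat\pi)+\lambda\,\mathbb E\|w\|^2=T\big(\mathbb E|\bar z_0|^2+\lambda\,\mathbb E|\bar w_0|^2\big)+O(\sqrt T). \tag{18}$$

**Step 5: The cost of any distributed policy.** Let $\pi$ produce $u$ and $z$. By Lemma 1, $u^{[i]}_t$ is a function of the messages on $\mathcal C(i,t)$. Consider the shares of $(a,s)$ contained in these messages.

- If $t-s<r(a,i)$, then by (2) some location $(j,s-\hat l(j,a))$ lies outside $\mathcal C(i,t)$. The visible shares are then uniform, given $(\bar w,\bar u)$.
- If $t-s\ge r(a,i)$, their conditional distribution depends only on $\bar u^{[a]}_s$, which is $\mathcal F(i,t)$-measurable.

The first components of the messages are also $\mathcal F(i,t)$-measurable. Since different tuples of shares are conditionally independent, $\mathbb E[u^{[i]}_t\mid\bar w,\bar u]$ is $\mathcal F(i,t)$-measurable. It is bounded, because $u^{[i]}_t$ takes finitely many values. Equation (16) now gives $\mathbb E\langle u,\theta g\rangle=0$.

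Together with (15) and (17), this yields
$$\begin{aligned}
\mathbb E\langle z,\theta\zeta\rangle
&=\mathbb E\langle\mathbf P_{11}w,\theta\zeta\rangle+\mathbb E\langle u,\mathbf P_{12}^*\theta\zeta-\theta g\rangle\\
&\ge T\gamma-C\big(\sqrt T+\|u\|_{\mathbb E}\big).
\end{aligned}$$

We claim that $\|z\|_{\mathbb E}^2\ge T\gamma-O(\sqrt T)$. We may assume $\|z\|_{\mathbb E}^2\le T\gamma$. Since $\mathbf P_{12}u=z-\mathbf P_{11}w$ and $\mathbf P_{12}$ is bounded below on the circle, $\|u\|_{\mathbb E}=O(\sqrt T)$. Thus
$$\|z\|_{\mathbb E}^2\ge2\,\mathbb E\langle z,\theta\zeta\rangle-\|\theta\zeta\|_{\mathbb E}^2\ge T\gamma-O(\sqrt T).$$
Combining this with (15) and (18),
$$\inf_\pi\mathbb EJ(w,\pi)-\mathbb EJ(w,\hat\pi)-\lambda\,\mathbb E\|w\|^2\ge c(\lambda)T-O(\sqrt T).$$
The right side is positive for large $T$. ∎

### B. Proof of Theorem 2

Write $H:=\mathcal T(\lambda I+\mathbf Z+\mathbf Z^*-\boldsymbol\Sigma)$. By a Schur complement, (10) is equivalent to
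$$\sum_{t<d}\mathcal E_t\mathcal E_t^\top\preceq H. \tag{19}$$
Both sides depend on $\tilde{\mathbf Q}$ and $\mathbf Y$ only through their first $d$ coefficients. Comparing blocks also gives
$$\mathcal T(\mathbf E\mathbf E^*)=\sum_{t\in\mathbb Z}\mathcal E_t\mathcal E_t^\top. \tag{20}$$

If $\lambda>\delta$, then (7) has a solution. The map $\mathcal T$ preserves positivity, so (20) implies (19). Truncating the solution to its first $d$ coefficients gives a feasible point of (10).

Conversely, take a feasible point and $\epsilon>0$. We construct a solution of (7) at level $\lambda+\epsilon$.

**Step 1: Extension of $\mathbf E$.** Keep $E_t$ for $t<d$. We choose new coefficients for $t\ge d$ so that $S_t:=\sum_{s\le t}\mathcal E_s\mathcal E_s^\top\preceq H$ for every $t$. If $d=1$, take them all to be zero.

Otherwise, suppose $G:=H-S_{t-1}\succeq0$, which holds for $t=d$ by (19). Separate the first block from the remaining $d-1$ blocks:
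$$G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix},\qquad \mathcal E_t=\begin{bmatrix}E_t\\ e\end{bmatrix}.$$
The matrix $e$ is already determined.

The last $d-1$ block rows and columns of $S_t$ coincide with the first $d-1$ block rows and columns of $S_{t-1}$. Since $H$ is block Toeplitz, $G_{22}-ee^\top$ is therefore a leading principal submatrix of $G$. Hence $ee^\top\preceq G_{22}$, and the range of $e$ lies in that of $G_{22}$.

Set $E_t:=G_{12}G_{22}^\dagger e$, where $\dagger$ denotes the pseudoinverse. Then
$$\mathcal E_t\mathcal E_t^\top\preceq\begin{bmatrix}G_{12}\\G_{22}\end{bmatrix}G_{22}^\dagger\begin{bmatrix}G_{21}&G_{22}\end{bmatrix}\preceq G,$$
which completes the induction.

The resulting sequence is square summable. Truncating it at a sufficiently large positive time gives a real-rational $\mathbf E'$ with $\mathcal T(\mathbf E'\mathbf E'^*)\prec H+\epsilon I$. The difference $\mathbf E'-\mathbf E(\tilde{\mathbf Q})$ belongs to $\mathrm z^{-d}\mathcal{RH}_\infty$. Therefore
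$$\tilde{\mathbf Q}':=\tilde{\mathbf Q}+\boldsymbol\Delta^{-1}\big(\mathbf E'-\mathbf E(\tilde{\mathbf Q})\big)\boldsymbol\Theta^{-1}\in\mathcal Q,$$
and $\mathbf E(\tilde{\mathbf Q}')=\mathbf E'$. Put $\mathbf M':=\mathbf M(\tilde{\mathbf Q}')$.

**Step 2: Extension of $\mathbf Z$.** We use the autoregressive extension theorem [26]: every real positive definite block Toeplitz matrix equals $\mathcal T(\boldsymbol\Xi)$ for some real-rational $\boldsymbol\Xi$ that is bounded and positive definite on the unit circle. Apply it to $H+\epsilon I-\mathcal T(\mathbf E'\mathbf E'^*)$.

The two Hermitian functions
$$\mathbf M'\mathbf M'^*+\boldsymbol\Xi\qquad\text{and}\qquad(\lambda+\epsilon)I+\mathbf Z+\mathbf Z^*$$
then have the same coefficients for $|t|<d$. The first minus the second is therefore $\mathbf X+\mathbf X^*$ for some $\mathbf X\in\mathrm z^{-d}\mathcal{RH}_\infty$.

Set $\mathbf Y':=\mathbf Y+\boldsymbol\Delta^{-1}\mathbf X\boldsymbol\Delta$, which belongs to $\mathcal R$ because $r\le d$. Then
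$$(\lambda+\epsilon)I+\mathbf Z(\mathbf Y')+\mathbf Z(\mathbf Y')^*=\mathbf M'\mathbf M'^*+\boldsymbol\Xi\succ\mathbf M'\mathbf M'^*.$$
This is (7) at level $\lambda+\epsilon$, and (8) gives the corresponding filters. Since $\epsilon$ was arbitrary, $\delta\le\lambda$. ∎

### C. Proof of Proposition 2

The augmentation does not change the replay delays. The filters of Theorem 1(i) therefore apply to the augmented plant, and they convert linear oracles into Youla parameters in $\mathcal Q$. This proves the upper bound.

Suppose that, for some $\lambda\ge0$ and arbitrarily large $\kappa$, a Youla parameter in $\mathcal Q$ has regret at most $\lambda$ against (12). Write its action as
$$u=\mathbf Qv+\sum_{j,a}\mathbf Q^{j,a}f^{[j,a]}.$$
Set $f^{[j,a]}=0$ for $j\notin\mathcal U_a$. For $j\in\mathcal U_a$, introduce
$$s^{j,a}:=\kappa\,\mathrm z^{-\hat l(j,a)}f^{[j,a]},\qquad \mathbf R^{j,a}:=\kappa^{-1}\mathrm z^{\hat l(j,a)}\mathbf Q^{j,a}.$$
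Then $\hat u^{[a]}=\sum_js^{j,a}$ and $u=\mathbf Qv+\sum_{j,a}\mathbf R^{j,a}s^{j,a}$.

For stable linear time-invariant maps, a regret bound holds if and only if the corresponding quadratic inequality holds at every frequency [11, Lemma 1]. Thus
$$|\mathbf P_{11}w+\mathbf P_{12}u|^2\le|\mathbf P_{11}w+\mathbf P_{12}\hat u|^2+\lambda|w|^2+\lambda\kappa^{-2}\sum_{j,a}|s^{j,a}|^2. \tag{21}$$

For $j\ne a$, take $w=0$, $s^{j,a}=-s^{a,a}$, and all other variables zero. Then $\hat u=0$, and Assumption 2 gives $\|\mathbf R^{j,a}-\mathbf R^{a,a}\|_\infty=O(1/\kappa)$.

Let $\mathbf R^0$ have block columns $\mathbf R^{a,a}$. Keeping only $w$ and the variables $s^{a,a}$ in (21) gives $\boldsymbol\Psi_\lambda(\mathbf Q,\mathbf R^0)\preceq\lambda\kappa^{-2}I$. In particular, $\mathbf F(\mathbf Q,\mathbf R^0)$ is bounded uniformly in $\kappa\ge1$.

Finally, define $\mathbf R^{[i,a]}$ as the $i$th block of $\mathbf R^{j,a}$, for an index $j$ attaining the maximum in (2). This block has delay at least $r(a,i)\ge0$, so $\mathbf R\in\mathcal R$. Moreover, $\|\mathbf R-\mathbf R^0\|_\infty=O(1/\kappa)$, and hence $\boldsymbol\Psi_\lambda(\mathbf Q,\mathbf R)\preceq O(1/\kappa)I$.

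Letting $\kappa\to\infty$ gives $c(\lambda)\le0$. Lemma 2 and Theorem 1 then imply $\delta\le\lambda$, which proves the lower bound. ∎
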